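# On the VC-dimension and iterated differences of Boolean functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sauer's lemma bounds a class of Boolean functions on $n$ points with VC-dimension $d$ by $O(n^d)$. The bound remains tight when the difference class must also have VC-dimension at most $d$. We ask how large a class can be when all of its iterated difference classes have VC-dimension at most $d$. For fixed $d\ge2$ and large $n$ the answer is $n^{\gamma d+O(\log d)}$, where $\gamma=2-\log_2 3=0.415\ldots$ is the codimension of the Sierpiński triangle. More generally, constraining the first $k$ differences has the effect of shrinking the domain by a factor $k^{\log_2(3/2)}$. The upper bound rests on an entropy argument that relates differences of different orders.

**Keywords:** Boolean functions, VC-dimension, difference class, entropy method

## 1 Introduction

We consider classes $\mathcal H$ of functions from $[n]=\{1,\dots,n\}$ to $\{0,1\}$. A set $X\subseteq[n]$ is *shattered* if every function on $X$ is the restriction of a member of $\mathcal H$. The largest size of a shattered set is the Vapnik-Chervonenkis dimension $VC(\mathcal H)$. It controls cardinality through the following result [12, 13, 15].

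**Lemma 1 (Sauer's Lemma)** *If $VC(\mathcal H)\le d$ then*
$$|\mathcal H|\le \mathbb S(n,d)=\sum_{i=0}^d\binom ni\le (n+1)^d .$$

To count functions with long runs, Ratsaby [11] associates with $h$ its *difference function* $\delta_h$. This equals $1$ at $x$ exactly when $h(x-1)=h(x)$, where $h(0)=0$. He measures the complexity of $\mathcal H$ by the VC-dimension of the *difference class* $\mathcal D_{\mathcal H}=\{\delta_h:h\in\mathcal H\}$, and notes that it is at most a constant times $VC(\mathcal H)$. By a theorem of Herbster, Rubenstein and Townsend [8], the constant $4.55$ suffices.

The map $h\mapsto\delta_h$ is a bijection. Iterating it gives a sequence of classes of equal cardinality, and Lemma 1 applies to each of them. This suggests a question.

*How large can a class be if its VC-dimension stays at most $d$, however many times differences are taken?*

A single difference costs nothing. The functions that change value at most $d$ times cannot realize the pattern $1010\cdots$ on $d+1$ points (compare [9, Fact 1]). There are $\mathbb S(n,d)$ of them, and their difference class is a Hamming ball of radius $d$. When all differences are constrained, the obvious examples are the linear spaces of dimension $d$ over $\mathbb F_2$, which have only $2^d$ members. We show that the true growth is polynomial, with asymptotically a fraction $2-\log_23$ of Sauer's exponent.

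The closest earlier results that we know of also constrain a derived class. Dvir and Moran [6] prove that $|\mathcal H|=O(n^{\lceil d/2\rceil})$ when the class of sums $h+h'$ modulo $2$ has VC-dimension $d$. Cambie, Girão and Kang [3] study sums of more terms. Hu, Weinberger and Shayevitz [9] combine a bound on the VC-dimension with a minimum distance. For iterated differences we know of no earlier bound better than Lemma 1.

Section 2 states the theorem and Section 3 proves it.

## 2 Main Result

Logarithms are to base $2$. Functions take values in $\mathbb F_2$ and vanish at all $x\le0$. Let $t$ be the shift, $(th)(x)=h(x-1)$, and let $\Delta=1+t$. Since $\delta_h=\mathbf 1+\Delta h$, the $r$-th iterated difference class is obtained from
$$\Delta^r\mathcal H=\{\Delta^rh:h\in\mathcal H\}$$
by adding a fixed function. The two classes therefore have the same VC-dimension. Define
$$\mathbb S_k(n,d)=\max\{|\mathcal H| : VC(\Delta^r\mathcal H)\le d\ \text{ for all } 0\le r<k\}.$$
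Over $\mathbb F_2$ we have
$$\Delta^{2^j}=1+t^{2^j}.\tag{1}$$
Thus $\Delta^{2^j}$ is the identity once $2^j\ge n$, and $\mathbb S_\infty(n,d)=\mathbb S_{2n}(n,d)$. Put
$$\alpha=\log\tfrac32=0.584\ldots,\qquad \gamma=1-\alpha=2-\log 3 .$$

**Theorem 1** *Let $d\ge1$ and $\epsilon>0$. There are constants $n_0=n_0(d)$ and $C=C(d,\epsilon)$ such that for all $n\ge n_0$ and $1\le k\le 2n$, with $Q=n/k^{\alpha}$,*
$$Q^{\,d-\log d-6}\ \le\ \mathbb S_k(n,d)\ \le\ C\,k^{\epsilon}\,Q^{\,d}.$$
*In particular, for fixed $d$ and $n\to\infty$,*
$$n^{\gamma(d-\log d-6)-o(1)}\ \le\ \mathbb S_\infty(n,d)\ \le\ n^{\gamma d+o(1)} .$$

So $Q$ takes the place of $n$ in Sauer's lemma. If $k=n^{\beta}$ with $0\le\beta\le1$, the exponent of $n$ is $(1-\alpha\beta)d$, up to an additive error of at most $\log d+6$.

To see where $\gamma$ comes from, arrange the values $\Delta^ru(x)$ of a function $u$ in a *table*, with *cells* $(r,x)$ and with rows indexed by $r$. The table of the indicator of the point $1$ is Pascal's triangle modulo $2$, whose density is of order $n^{-\gamma}$. No nonzero table is essentially sparser. Hence the tables of distinct functions are far apart, and a packing bound would finish the proof if the class of whole tables had VC-dimension $d$.

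The hypothesis, however, concerns one row at a time, and the ones of a table may be concentrated in exceptional rows. For instance, most rows of Pascal's triangle contain only $n^{1/2+o(1)}$ ones. The main step of the proof, Lemma 4, shows that a cell which separates many pairs of functions can be replaced, at little loss, by a cell in a prescribed row.

## 3 Proof of Theorem 1

Sections 3.1–3.6 prepare the upper bound. Section 3.7 proves the lower bound, and Section 3.8 completes the proof. We write $H$ for Shannon entropy and $I$ for mutual information, and use their standard properties [5].

### 3.1 Counting ones in the table

The following lemma uses the classical halving argument for Pascal's triangle modulo $2$. Compare the weight bounds in [10].

**Lemma 2** *Let $P=2^T\le n$. There is a probability distribution on the cells $(r,x)$ with $0\le r<P$ and $x\in[n]$ under which every $u\ne0$ satisfies*
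$$\mathbb P\big(\Delta^ru(x)=1\big)\ge\frac{P^\alpha}{2(T+1)n}.$$

*Proof:* Let $x_0$ be the least point with $u(x_0)=1$. All rows vanish to the left of $x_0$. We claim that if $x_0+2^j-1\le n$, then the square $[0,2^j)\times[x_0,x_0+2^j)$ contains at least $3^j$ ones.

This is clear for $j=0$. To pass from $j$ to $j+1$, take a one at $(r,x)$ in the $j$-th square. By (1),
$$\Delta^{r+2^j}u(x)=1,\qquad \Delta^{r+2^j}u(x+2^j)+\Delta^{r}u(x+2^j)=1 .$$
So the next square has three ones congruent to $(r,x)$ modulo $2^j$. This proves the claim.

Let $\Gamma_T=[0,P)\times[n]$, and let $\Gamma_j=[0,2^j)\times(n-2^{j+1},n]$ for $0\le j<T$. Choose one of these $T+1$ rectangles uniformly, and then a uniform cell in it.

Given $u$, let $j\le T$ be maximal with $x_0+2^j-1\le n$. The $j$-th square lies in $\Gamma_j$. If $j=T$, the density of ones in $\Gamma_j$ is at least $3^T/(Pn)=P^\alpha/n$. If $j<T$, it is at least $\frac12(3/4)^j\ge P^\alpha/(2P)\ge P^\alpha/(2n)$. $\square$

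### 3.2 Shearer's inequality with a dependent sample

Shearer's inequality [4] bounds the entropy of a vector by the entropy of an independently chosen set of its coordinates. We need a version that allows some dependence.

**Lemma 3** *Let $L\ge2$ be an integer and let $s=(s_1,\dots,s_q)$ be a random vector with entries in $\{0,\dots,2^L-1\}$. Let $J\subseteq[q]$ contain each index independently with probability $1/L$. Whatever the joint law of $s$ and $J$,*
$$H(s)\le L\,H(s_J\mid J)+2q+3L^3I(s;J).$$

*Proof:* Let $\xi_j$ be the indicator of $j\in J$. Put $F_j=(s_i,\xi_i)_{i<j}$, $\iota_j=I(\xi_j;s_j,F_j)$ and $\iota=I(s;J)$. The $\xi_j$ are independent, so $\iota_j\le I(\xi_j;s\mid\xi_1,\dots,\xi_{j-1})$ and hence $\sum_j\iota_j\le\iota$. By the chain rule,
$$H(s)-\iota=H(s\mid J)\le\sum_jH(s_j\mid F_j).\tag{2}$$

Fix $j$. Let $\pi$ be the law of $(s_j,F_j)$ and let $\pi_1$ be its law given $\xi_j=1$. The relative entropy of $\pi_1$ with respect to $\pi$ is at most $L\iota_j$. By Pinsker's inequality, their total variation distance is at most $\sqrt{L\iota_j}$. Define
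$$\ell(a,f)=-\log\left(\tfrac12\pi_1(a\mid f)+2^{-L-1}\right)\in[0,L+1],$$
taking $\pi_1(\cdot\mid f)$ to be uniform where it is undefined. For each $f$ the expression in parentheses is a probability distribution in $a$. Therefore
$$H(s_j\mid F_j)\le\mathbb E_\pi\ell\le\mathbb E_{\pi_1}\ell+(L+1)\sqrt{L\iota_j}\le H(s_j\mid F_j,\xi_j=1)+2+L^3\iota_j ,\tag{3}$$
where the last step uses $(L+1)\sqrt{L\iota_j}\le2\sqrt{L^3\iota_j}\le1+L^3\iota_j$.

Finally, let $Y_j=s_j$ if $\xi_j=1$ and $Y_j=*$ otherwise. Since $F_j$ determines $Y_1,\dots,Y_{j-1}$,
$$H(J)+H(s_J\mid J)=H(Y)\ge\sum_jH(Y_j\mid F_j)\ge H(J)-\iota+\frac1L\sum_jH(s_j\mid F_j,\xi_j=1).$$
Together with (2) and (3), this gives $H(s)\le LH(s_J\mid J)+2q+(1+L+L^3)\iota$. $\square$

### 3.3 Descending to a fixed row

For an integer $L\ge2$ put $N=2^L$ and $R_0=4L^{3+16L^8}$.

**Lemma 4** *Let $R\ge R_0$ be an integer and let $P=N^R$. Let $u$ be a random function on $[n]$ with the following two properties.*

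*(a) For every $0\le r<3P$ and every $X\subseteq[n]$, the restriction of $\Delta^ru$ to $X$ takes at most $(|X|+1)^{2d}$ values.*

*(b) There are fixed $0\le\rho<P$ and $x\in[n]$ such that $\Delta^{2P+\rho}u(x)=1$ always.*

*Then some $x'\in[n]$ satisfies*
$$\mathbb P\big(\Delta^{2P}u(x')=1\big)\ge2^{-14dR}=P^{-14d/L}.$$

Without (a) one can guarantee only $1/P$. The proof of the lemma occupies this subsection and the next three. We move from row $2P+\rho$ to row $2P$ through cells that contain a one, and show that the final cell reveals little information about $u$.

Write $\rho=\sum_{j=0}^{R-1}\rho_jN^j$ with $0\le\rho_j<N$, and call the indices $j$ *digits*. Put $\tau_j=t^{N^j}$. By (1), $\Delta^\rho=\prod_j(1+\tau_j)^{\rho_j}$. Let $A_j$ be the set of $a\in\{0,\dots,\rho_j\}$ for which $\binom{\rho_j}{a}$ is odd, so that $(1+\tau_j)^{\rho_j}=\sum_{a\in A_j}\tau_j^a$.

An *assignment* $z$ consists of a set of digits $\operatorname{dom}z$ and a value $z_j\in A_j$ for each of them. Define
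$$u[z]=\Big(\Delta^{2P}\prod_{j\in\operatorname{dom}z}\tau_j^{z_j}\prod_{j\notin\operatorname{dom}z}(1+\tau_j)^{\rho_j}\,u\Big)(x).$$
Then $u[\emptyset]=1$, and for each $j\notin\operatorname{dom}z$,
$$u[z]=\sum_{a\in A_j}u[z\cup\{j\mapsto a\}].\tag{4}$$
If $z$ assigns every digit, then $u[z]=\Delta^{2P}u\big(x-\sum_jz_jN^j\big)$.

Property (a) enters only through the next claim. The cells it concerns lie in many rows, but they can all be computed from a small part of one row.

**Claim** *Fix an assignment $z$, a set $K$ of digits disjoint from $\operatorname{dom}z$, and $b\ge0$. Let $z'$ range over the assignments whose domain is a subset of $K$ of size at most $b$. As $u$ varies, the list $(u[z\cup z'])_{z'}$ takes at most $(1+3^{|K|}N^b)^{2d}$ values.*

*Proof:* Put
$$r=2P+\sum_{j\notin\operatorname{dom}z}\rho_jN^j-\sum_{j\in K}N^{j+1}.$$
Since $\sum_{j<R}N^{j+1}\le2P$, we have $0\le r<3P$. If $z'$ has domain $J$, then $u[z\cup z']$ is the value at the point $x-\sum_{j\in\operatorname{dom}z}z_jN^j$ of the function
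$$\prod_{j\in J}\tau_j^{z'_j}(1+\tau_j)^{N-\rho_j}\prod_{j\in K\setminus J}(1+\tau_j^N)\ \Delta^ru .$$
Expand the two products into monomials $\prod_{j\in K}\tau_j^{e_j}$. Because $z'_j\le\rho_j$, every $e_j$ lies in $\{0,\dots,N\}$. At most $b$ of the $e_j$ lie outside $\{0,N\}$. There are at most $3^{|K|}N^b$ monomials of this kind altogether. So the entire list is determined by the restriction of $\Delta^ru$ to a fixed set of at most that many points, and (a) applies. $\square$

### 3.4 A random order

Give the digits independent uniform *times* $\theta_j\in[0,1)$, independent of $u$. Starting from the empty assignment, process the digits in order of time. Give digit $j$ the least value $s_j\in A_j$ that keeps $u[\cdot]$ equal to $1$. Such a value exists by (4). The result is a full assignment $s$ with $u[s]=1$. We will prove that
$$I(u;s)\le14dR.\tag{5}$$

This implies Lemma 4. Indeed, the law of $u$ given $s=\sigma$ is supported on the event $u[\sigma]=1$. Its relative entropy with respect to the law of $u$ is therefore at least $-\log\mathbb P(u[\sigma]=1)$. The average of these relative entropies is $I(u;s)$, so some $\sigma$ has $\mathbb P(u[\sigma]=1)\ge2^{-14dR}$.

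Let $Z_y$ be the assignment made strictly before time $y$. For an interval $E=[y,y')\subseteq[0,1)$, let $K_E$ be the set of digits with time in $E$. Let $s_E$ be the restriction of $s$ to $K_E$, and put $B_E=(Z_y,K_E)$. We use the following property of the construction.

> (M) Given $u$, $K_E$ and the times of all digits outside $K_E$, the times of the digits in $K_E$ are independent and uniform on $E$. The given data determine $B_E$, and the conditional law of $s_E$ depends on them only through $(u,B_E)$.

Define
$$\varphi(E)=H(s_E\mid u,B_E),\qquad c(E)=I(u;s_E\mid B_E)=H(s_E\mid B_E)-\varphi(E).$$
We call $c(E)$ the *cost* of $E$.

The assignment $Z_{y'}$ is a function of $(B_E,s_E)$, and $K_E$ is independent of $u$ given $Z_y$. Hence $I(u;Z_{y'})\le I(u;Z_y)+c(E)$. For every partition of $[0,1)$ into finitely many such intervals it follows that
$$I(u;s)\le\sum_Ec(E).\tag{6}$$

Now cut $E$ into consecutive intervals $E_1,\dots,E_L$ of equal length, and let $\Xi=(K_{E_1},\dots,K_{E_L})$. The chain rule gives
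$$H(s_E\mid u,B_E,\Xi)=\sum_{a=1}^LH\big(s_{E_a}\mid u,B_E,\Xi,s_{E_1},\dots,s_{E_{a-1}}\big).$$
The conditioning in the $a$-th term determines $(u,B_{E_a})$. It is itself determined by $u$, $K_{E_a}$ and the times outside $K_{E_a}$. By (M), this term equals $\varphi(E_a)$. Consequently
$$\varphi(E)-\sum_{a=1}^L\varphi(E_a)=I(s_E;\Xi\mid u,B_E)\ge0.\tag{7}$$

Write $|E|$ for the length of $E$, so that $\mathbb E|K_E|=R|E|$. Each $s_j$ takes at most $2^L$ values, so
$$f(E)=\frac{\varphi(E)}{R|E|}\in[0,L].$$
We measure the variation of $f$ within $E$ by
$$v(E)=\frac1L\sum_{a=1}^L|f(E_a)-f(E)|.$$

### 3.5 The cost of one interval

**Lemma 5** *If $\mu=R|E|\ge4L^3$, then $c(E)\le\mu\big(10d+3+4L^3v(E)\big)$.*

*Proof:* Write $E=[y,y')$, $B=B_E$ and $J=K_{E_1}$. Let $W$ be the list in the Claim, with $z=Z_y$, $K=K_E$ and $b=2\mu/L$. It is a function of $(u,B)$, and the Claim gives
$$H(W\mid B)\le2d\,\mathbb E\big(1+2|K_E|+bL\big)=2d(1+4\mu)\le10d\mu .$$

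Given $(u,B)$, and hence also given $(B,W)$, the set $J$ contains each digit of $K_E$ independently with probability $1/L$. We have $H(s_E\mid B)\le H(W\mid B)+H(s_E\mid B,W)$. Applying Lemma 3 conditionally on $(B,W)$ and averaging, we get
$$H(s_E\mid B)\le10d\mu+2\mu+L\,H(s_{E_1}\mid J,B,W)+3L^3I(s_E;J\mid B,W).\tag{8}$$
We bound the last two terms in turn.

Since $J$ is independent of $u$ given $(B,W)$, equation (7) yields
$$I(s_E;J\mid B,W)\le I(s_E,u;J\mid B,W)=I(s_E;J\mid u,B)\le\varphi(E)-\sum_a\varphi(E_a)\le\mu\,v(E).\tag{9}$$

Next fix a value of $(J,B)$. If $|J|\le b$, then $s_{E_1}$ is produced by processing $J$ in a uniformly random order, consulting only entries of $W$. Its law given $u$ thus depends only on $W$, so its entropy given $W$ equals its entropy given $u$. If $|J|>b$, its entropy is at most $L|J|$.

The variable $|J|$ is binomial with mean $\mu/L=b/2$. Therefore
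$$\mathbb E\big(|J|\,\mathbf 1_{|J|>b}\big)\le2\,\mathbb E\big||J|-\mu/L\big|\le2\sqrt{\mu/L}.$$
Also $(J,B)$ determines $B_{E_1}$, so $H(s_{E_1}\mid u,J,B)\le\varphi(E_1)$. Using $\mu\ge4L^3$, we obtain
$$L\,H(s_{E_1}\mid J,B,W)\le L\varphi(E_1)+2\sqrt{L^3\mu}\le\mu f(E_1)+\mu .\tag{10}$$

Substitute (9) and (10) into (8), and subtract $\varphi(E)=\mu f(E)$. Since $f(E_1)-f(E)\le Lv(E)$, the lemma follows. $\square$

### 3.6 Choosing the scale

We find a scale at which $v$ is small on average. This is an energy-increment argument of the kind used for regularity lemmas [14].

For each $i\ge0$, partition $[0,1)$ into $L^i$ equal intervals. Choose a uniform point of $[0,1)$, and let $X_i=L-f(E)$, where $E$ is the interval of the $i$-th partition that contains the point. By (7), $(X_i)$ is a submartingale with values in $[0,L]$. Hence
$$\mathbb EX_{i+1}^2\ge\mathbb EX_i^2+\mathbb E(X_{i+1}-X_i)^2,$$
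and so $\sum_i\mathbb E(X_{i+1}-X_i)^2\le L^2$. By the Cauchy-Schwarz inequality, there is an $i<16L^8$ for which the $i$-th partition satisfies
$$\sum_E|E|\,v(E)=\mathbb E|X_{i+1}-X_i|\le\frac1{4L^3}.$$

Since $R\ge R_0$, each interval of this partition has $R|E|\ge4L^3$. Now (6) and Lemma 5 give
$$I(u;s)\le R(10d+3+1)\le14dR .$$
This proves (5), and with it Lemma 4. $\square$

### 3.7 A random construction

For the lower bound we choose many translates of Pascal's triangle that overlap little, and form sums of them. The permitted sums are the top faces of a random simplicial complex. Bukh and Goaoc [2] used random complexes in a similar way to construct set systems with small traces.

**Lemma 6** *For $n\ge n_0(d)$ and $1\le k\le2n$ there is a class of at least $Q^{d-\log d-6}$ functions whose tables shatter no set of $d+1$ cells of $[0,k)\times[n]$.*

*Proof:* We have $Q\ge\frac23n^\gamma$ and $5\gamma>2$. So $Q\to\infty$ uniformly in $k$, and for large $n$ the number of cells is $kn\le Q^5$. Put
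$$m=d+1,\qquad D=m-\lceil\log(8m)\rceil .$$
Then $D-2\ge d-\log d-6$. It suffices to find $Q^{D-2}$ functions, and we may assume that $D\ge3$.

*Choosing the translates.* Take $P=2^T$ with $k\le P<2k$. Let $e_a$ be the indicator of the point $a\in[n]$. Put $g_a=\Delta^{b_a}e_a$, where $b_a$ is uniform in $\{0,\dots,P-1\}$. Let $A\subseteq[n]$ contain each point with probability $p=Q^{1-1/m}/n$. All these choices are independent. The first one of $g_a$ is at $a$, so the $g_a$ are linearly independent.

Say that $a$ *covers* the cell $(r,x)$ if $a\in A$ and $\Delta^rg_a(x)=1$. The polynomial $(1+t)^\rho$ has $2^w$ terms, where $w$ is the number of ones in the binary expansion of $\rho$. The polynomials with $0\le\rho<2P$ thus have $3^{T+1}$ terms in total. So the expected number of points covering a given cell is at most
$$p\,3^{T+1}/P=3pP^\alpha\le5pk^\alpha=5Q^{-1/m}.$$
Different points cover a cell independently. The probability that some cell is covered by $6m$ or more points is therefore at most
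$$Q^5\big(5Q^{-1/m}\big)^{6m}=o(1).$$
By Chebyshev's inequality, $M=|A|\ge\frac12Q^{1-1/m}$ with probability $1-o(1)$. Fix an outcome in which this inequality holds and every cell is covered by fewer than $6m$ points.

*Choosing the sums.* Mark each nonempty subset of $A$ independently with probability $Q^{-1/2^D}$. Define
$$\mathcal H=\Big\{\sum_{a\in G}g_a:\ G\subseteq A,\ |G|=D,\ \text{every nonempty subset of $G$ is marked}\Big\}.$$
By linear independence, $\mathbb E|\mathcal H|\ge\binom MD/Q$.

Fix a set $S$ of $m$ cells, and let $V$ be the set of points that cover a cell of $S$. Then $|V|\le6m^2$. The restriction to $S$ of the table of $\sum_{a\in G}g_a$ depends only on $G\cap V$. If $S$ is shattered, at least $2^m-1$ nonempty subsets of $V$ must therefore be marked. Since $(2^m-1)/2^D\ge8m-1$, this has probability at most $2^{2^{6m^2}}Q^{1-8m}$.

There are at most $Q^{5m}$ choices of $S$. For large $n$, the probability that any of them is shattered is thus at most $1/(2Q)$. As $|\mathcal H|\le\binom MD$ always, the outcomes with a shattered set contribute at most $\binom MD/(2Q)$ to $\mathbb E|\mathcal H|$. Hence some outcome has no shattered set of $m$ cells and satisfies
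$$|\mathcal H|\ge\frac1{2Q}\binom MD\ge c_d\,Q^{D-1-D/m},$$
where $c_d>0$ depends only on $d$. Since $D<m$, this is at least $Q^{D-2}$ for large $n$. $\square$

### 3.8 Combining

Lemma 6 applies in particular to sets of cells within a single row, so it gives the lower bound of Theorem 1. For the upper bound we use Haussler's packing theorem.

**Lemma 7** [7] *Let $\lambda$ be a probability distribution on $[n]$ and let $0<\eta\le1$. Suppose that $VC(\mathcal G)\le d$ and that any two distinct members of $\mathcal G$ differ on a set of $\lambda$-measure at least $\eta$. Then $|\mathcal G|\le e(d+1)(2e/\eta)^d$.*

Fix an integer $L\ge\max(2,28d^2/\epsilon)$, and let $N$ and $R_0$ be as in Section 3.3. Suppose that $|\mathcal H|\ge2$ and $VC(\Delta^r\mathcal H)\le d$ for all $0\le r<k$.

If $k<3N^{R_0}$, then $k$ is bounded in terms of $d$ and $\epsilon$, and Lemma 1 already gives the bound. Otherwise let $P=N^R$ be the largest power of $N$ with $3P\le k$. Then $R\ge R_0$ and $k/(3N)<P\le n$. Put $T=LR$ and
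$$U=\{h+h':h,h'\in\mathcal H,\ h\ne h'\},\qquad \eta=\frac{P^{\alpha-14d/L}}{2(T+1)n}.$$
By Lemma 1, every random element of $U$ has property (a) of Lemma 4.

Let $\nu$ be any probability distribution on $U$. Since $\Delta$ is invertible, $\Delta^{2P}u\ne0$ for every $u\in U$. Apply Lemma 2 to these functions and average over $\nu$. This gives $0\le\rho<P$ and $x\in[n]$ with
$$\nu\{u:\Delta^{2P+\rho}u(x)=1\}\ge\frac{P^\alpha}{2(T+1)n}.$$
Conditioning $\nu$ on this event and applying Lemma 4, we find $x'\in[n]$ with
$$\nu\{u:\Delta^{2P}u(x')=1\}\ge\eta .$$

This holds for every $\nu$. By the minimax theorem for finite games [1], there is a single distribution $\lambda$ on $[n]$ such that
$$\lambda\{x':\Delta^{2P}u(x')=1\}\ge\eta\qquad\text{for all }u\in U .$$
Thus Lemma 7 applies to $\mathcal G=\Delta^{2P}\mathcal H$, and
$$|\mathcal H|=|\mathcal G|\le e(d+1)\big(4e(T+1)\big)^d\,P^{\epsilon/2}\left(\frac n{P^\alpha}\right)^d .$$
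Since $k/(3N)<P\le k$ and $T\le\log k$, the right side is at most $Ck^\epsilon Q^d$ for a constant $C=C(d,\epsilon)$.

Taking $k=2n$ gives $Q=\frac23n^\gamma$, and the statement about $\mathbb S_\infty(n,d)$ follows. This completes the proof of Theorem 1. $\square$

## 4 Conclusion

Bounding the VC-dimension of every iterated difference class lowers the exponent in Sauer's lemma from $d$ to at most $(2-\log_23)d$, and the coefficient $2-\log_23$ is best possible. The same coefficient is optimal under the stronger requirement that whole difference tables have VC-dimension at most $d$, because the construction in Lemma 6 meets that requirement.

The exact exponent for an individual $d$ is not determined here. The two bounds on it differ by $\gamma(\log d+6)$, and the lower bound is informative only for $d\ge10$. The theorem also does not cover the case in which $d$ grows with $n$.
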